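# Convex Quadratic Constraints, Symmetric Cones and an $O(r^{1/3}\log(1/\varepsilon))$ Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a primal-dual interior point algorithm for convex quadratically constrained quadratic programs with $r$ constraints and $n$ variables. Started in a wide neighborhood of the central path, it reduces the duality gap by a factor $\varepsilon$ in $O(r^{1/3}\log(1/\varepsilon))$ iterations, in place of the classical $O(\sqrt r\log(1/\varepsilon))$. An iteration factors one Hessian of the Lagrangian, solves $r+2$ linear systems with it, and approximately solves an auxiliary problem in $r$ variables. For dense data with $n^3\ge r^{3.5}\log 2r$ this has the same order of cost as one Newton step. The iteration bound holds for convex quadratic constraints with values in any symmetric cone of rank $r$. For large $n$ and $\exp(-r^{2/3})\le\varepsilon\le 1/12$, we show that it is optimal among deterministic algorithms that access the quadratic forms through such solves and matrix-vector products.

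## 1 Introduction

Let $\mathcal K$ be a symmetric cone of rank $r$, and write $A\succeq B$ for $A-B\in\mathcal K$. We study the pair of problems

$$\text{(P)}\quad \min\{f(x):\ S(x)\succeq0,\ x\in\mathbb R^n\}, \tag{1}$$

$$\text{(D)}\quad \max\{\varphi(Y):\ Y\succeq 0\},\qquad \varphi(Y)=\inf_x\,\{f(x)-\langle Y,S(x)\rangle\}. \tag{2}$$

Here $f$ is a convex quadratic function, and $S$ is a quadratic map that is concave with respect to $\mathcal K$. When $\mathcal K=\mathbb R^r_+$, problem (1) is convex quadratically constrained quadratic programming (QCQP) with $r$ constraints.

Schmieta and Alizadeh [SA98] point out that the iteration bound obtained for QCQP depends on how the problem is represented. The usual semidefinite formulation gives a bound that grows with the dimensions of the constraints. Their embedding in a Clifford algebra removes this dependence and gives $O(\sqrt r\log(1/\varepsilon))$ iterations for the whole Zhang family. Their iterations are dominated by the factorization of one matrix built from the data. We ask how many iterations of this general kind are necessary, if the bound is to be independent of the dimension.

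The answer is $\Theta(r^{1/3}\log(1/\varepsilon))$, provided a factorization may be applied to about $r$ right-hand sides at once. Theorem 1 gives the upper bound for every symmetric cone, from a starting point in a wide neighborhood of the central path. Its proof uses only Jordan algebra operations, so the octonion cone is included. Theorem 2 gives the matching lower bound for deterministic algorithms, when $n$ is large and $\exp(-r^{2/3})\le\varepsilon\le1/12$.

Our iteration does more than a Newton step. It linearizes the constraints and computes an approximate central point of the linearized problem. After the linear systems have been solved, this computation takes place in dimension $\dim\mathcal K$ and does not use the data again. The result is therefore of interest when $n$ is large compared with $\dim\mathcal K$, or when passes over the data are the main expense. It says nothing new about linear programming, and it does not reduce the number of individual right-hand sides. Nor does it improve the bound for general constraints $\|Bx-b\|\le a^Tx+a_0$ of large dimension. We work in exact real arithmetic throughout.

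We now review earlier work. The $\sqrt r$ bound for QCQP goes back to Jarre [Jar91] and to Nesterov and Nemirovskii [NN94]. Primal-dual versions are in [SA98, MT00]. Weighted barriers replace $r$ by the number of variables, up to logarithmic factors [LS19, SZ26], which does not help when $n\ge r$.

The exponent $1/3$ is known from the maximum flow algorithm of Christiano et al. [CKM+11], its extension to sums of Euclidean norms [CMMP13], and ball oracle acceleration for $\ell_\infty$ regression [CJJ+20]. These methods use single right-hand sides, but their bounds are polynomial in $1/\varepsilon$. A cube root together with logarithmic dependence on $\varepsilon$ is known for special problems, such as $\ell_p$ regression with fixed $p$ [AKPS19] and problems defined by M-matrices [Vla25]. We know of no such bound for general convex QCQP.

Several of our ingredients are borrowed. Linearizing at an extrapolated point comes from Nesterov's accelerated minimax method [Nes04, §2.3]; see also [Lan15, ZL22]. The bounds there depend on smoothness constants or on the size of the multipliers. The elastic subproblem is that of Fletcher [Fle87]; for sequential quadratic programming over quadratic cones see [LW22]. Our neighborhood is a variant of that of Ai and Zhang [AZ05]. The alternative between a safe primal step and a large dual gain is the width reduction idea of [CKM+11]. The lower bound uses a resisting oracle and tridiagonal forms, as in [NY83, Nes04].

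Two things are added here. In the algorithm, the penalty is rescaled by the current multiplier, and the slack released by a growing multiplier absorbs the linearization error. In the lower bound, the tridiagonal forms are chosen so that one off-diagonal entry cancels in exactly the matrix that the algorithm factors.

Section 2 collects the algebraic tools. Section 3 states and analyzes the algorithm. Section 4 specializes it to QCQP and proves the lower bound. Section 5 lists open questions.

## 2 Definitions and Notation

Let $\mathcal J$ be a euclidean Jordan algebra of rank $r$, with identity $I$, cone of squares $\mathcal K$, and inner product $\langle A,B\rangle=\operatorname{tr}(A\circ B)$. Each $A\in\mathcal J$ has a spectral decomposition $A=\sum_{i=1}^r a_iC_i$, and we put $A_+=\sum_i\max(a_i,0)C_i$. We write $A\succ0$ if all $a_i>0$. The quadratic representation is denoted by $P(A)$. For matrices, $P(A)B=ABA$. For QCQP, $\mathcal J=\mathbb R^r$ and all operations are componentwise.

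The following facts are standard; see [FK94, SA03].

**Proposition 1**

1. *$P(A)$ is self-adjoint, depends quadratically on $A$, maps $\mathcal K$ into $\mathcal K$, and satisfies $P(A)I=A^2$.*
2. *If $A,B\succ0$, then $P(A)$ is an automorphism of $\mathcal K$ and $(P(A)B)^{-1}=P(A)^{-1}B^{-1}$. Moreover $P(A^{1/2})B$ and $P(B^{1/2})A$ have the same eigenvalues.*
3. *$-\ln\det A$ is a self-concordant barrier for $\mathcal K$ with parameter $r$, gradient $-A^{-1}$ and Hessian $P(A^{-1})$.*

**Lemma 1**

*(a) $\operatorname{tr}A_+=\min\{\operatorname{tr}D: D\succeq0,\ D\succeq A\}$. In particular $\operatorname{tr}A_+$ is monotone in $A$.*

*(b) If $C$ is an idempotent and $E\succeq0$, then $E\preceq 2(\operatorname{tr}E)\,C+2P(I-C)E$.*

**Proof:** (a) Let $C$ be the sum of the $C_i$ with $a_i>0$. Every feasible $D$ satisfies $\operatorname{tr}A_+=\langle A,C\rangle\le\langle D,C\rangle\le\operatorname{tr}D$, and $D=A_+$ is feasible.

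(b) Since $P$ is quadratic, $P(I)+P(2C-I)=2P(C)+2P(I-C)$. Apply this to $E$. We have $P(2C-I)E\succeq0$, and $E\preceq(\operatorname{tr}E)I$ gives $P(C)E\preceq(\operatorname{tr}E)C$. ∎

Let $\hat f$ and $\hat S$ be the linearizations of $f$ and $S$ at a point $y$. Our assumptions on (1) mean that

$$f(u)=\hat f(u)+q(u-y),\qquad S(u)=\hat S(u)-Q(u-y), \tag{3}$$

where $q$ and $Q$ are homogeneous quadratic, do not depend on $y$, and satisfy $q(d)\ge0$ and $Q(d)\succeq0$ for all $d$. Define

$$L(u,Y)=f(u)-\langle Y,S(u)\rangle,\qquad \hat L(u,Y)=\hat f(u)-\langle Y,\hat S(u)\rangle,\qquad H_Y(d)=q(d)+\langle Y,Q(d)\rangle .$$

If $Y\succeq0$ and $\varphi(Y)$ is finite, then $L(\cdot,Y)$ has a minimizer $z$, and

$$L(u,Y)=\varphi(Y)+H_Y(u-z). \tag{4}$$

For $Y\succ0$ and $\mu>0$, the *duality gap* and the *deficit* are

$$\Gamma(x,Y)\stackrel{\text{def}}{=}f(x)-\varphi(Y),\qquad \delta(x,Y,\mu)\stackrel{\text{def}}{=}\operatorname{tr}\big(\mu I-P(Y^{1/2})S(x)\big)_+ .$$

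If $\delta<\mu$ then $S(x)\succ0$, and $\Gamma$ bounds the errors of both $x$ and $Y$.

**Lemma 2**

*(a) $\delta(x,Y,\mu)=\min\{\langle Y,D\rangle: D\succeq0,\ S(x)+D\succeq\mu Y^{-1}\}$.*

*(b) If $S(x)\succ0$, $\theta>0$ and $Y'\succeq\theta Y$, then $\delta(x,Y',\theta\mu)\le\theta\,\delta(x,Y,\mu)$.*

**Proof:** For (a), apply the automorphism $P(Y^{1/2})$ to the constraints and use Lemma 1(a). For (b), Proposition 1 gives $\delta(x,Y,\mu)=\operatorname{tr}(\mu I-P(S(x)^{1/2})Y)_+$, and the claim follows from monotonicity. ∎

## 3 Linearized constraints and the algorithm

Fix the constants

$$\alpha=\frac1{200\,r^{1/3}},\qquad M=\frac1{10\alpha^2}=800000\,\alpha r, \tag{5}$$

and let $\Psi=\Gamma+M\delta$. The iterates will stay in the neighborhood

$$\mathcal N\stackrel{\text{def}}{=}\{(x,Y,\mu):\ Y\succ0,\ \mu>0,\ \delta\le\mu/12,\ \Psi\le8r\mu\}.$$

It contains every triple with $S(x)\succeq\mu Y^{-1}$ and $\Gamma\le8r\mu$. In particular it contains the central path, on which $S(x)=\mu Y^{-1}$ and $\Gamma=r\mu$.

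Let $(x,Y,\mu)\in\mathcal N$, and let $z$ minimize $L(\cdot,Y)$. Linearize $f$ and $S$ at

$$y=(1-\alpha)x+\alpha z,$$

and put

$$H=H_Y,\qquad T=P(Y^{1/2}),\qquad D=(\mu I-TS(x))_+ .$$

Define an affine map $G$ by

$$\alpha T\hat S(u)=\alpha\mu\,G(u)+(1-\alpha)D. \tag{6}$$

The subproblem is

$$\min_{u,V}\Big\{\frac{1-\alpha}{\alpha\mu}H(u-z)+\frac{\hat f(u)}{\mu}+M\operatorname{tr}V:\ \ G(u)+V\succeq0,\ V\succeq0\Big\}.$$

We need only a point near its central path. Let $W$ be the multiplier of the first constraint. We call $(u,W)$ *admissible* if $0\prec W\prec MI$ and

$$u\ \text{ minimizes }\ (1-\alpha)H(\cdot-z)+\alpha\hat L(\cdot,TW), \tag{7}$$

$$2W^{-1}-4(MI-W)^{-1}\ \preceq\ G(u)\ \preceq\ 4W^{-1}-2(MI-W)^{-1}. \tag{8}$$

**One iteration.** Find an admissible pair and compute

$$Y'=(1-\alpha)Y+\alpha TW,\qquad h=H(u-z),\qquad v=\langle W,(MI-W)^{-1}\rangle .$$

- If $h+\alpha\mu v\le M\mu/10$, take a *serious step*: $x'=(1-\alpha)x+\alpha u$ and $\mu'=(1-\alpha/2)\mu$.
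- Otherwise take a *null step*: $x'=x$ and $\mu'=(1-\alpha)\mu$.

The next iterate is $(x',Y',\mu')$.

The exponent $1/3$ comes from the following balance. The linearization error of a step has size $\alpha^2h$, so it can be tolerated as long as $h$ is at most of order $\mu/\alpha^2$. If $h$ is larger, the dual objective gains about $h$. This exceeds the required gain, of order $\alpha r\mu$, when $\alpha^3r$ is small.

### 3.1 Analysis of one iteration

Write $\Gamma,\delta,\Psi$ for the values at the current iterate, and note that $\operatorname{tr}D=\delta$. Let $W=\sum_iw_iC_i$. By (8),

$$G(u)\succeq\sum_ig_iC_i,\qquad g_i\stackrel{\text{def}}{=}\frac2{w_i}-\frac4{M-w_i}.$$

We have $1/(M-w_i)=(1+w_i/(M-w_i))/M$ and $v=\sum_iw_i/(M-w_i)$. Hence

$$g_i\ge-\frac{4(1+v)}M,\qquad \operatorname{tr}G(u)\ge-(r+v),\qquad\langle W,G(u)\rangle\le4r-2v. \tag{9}$$

The last inequality is the upper bound in (8) paired with $W$.

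**Lemma 3** *The value $\varphi(Y')$ is finite, and*

$$(1-\alpha)f(x)+\alpha\hat f(u)-\varphi(Y')\le(1-\alpha)\Psi+4\alpha r\mu-(1-\alpha)h-2\alpha\mu v. \tag{10}$$

**Proof:** We have $L(\cdot,Y')=(1-\alpha)L(\cdot,Y)+\alpha L(\cdot,TW)$, and $L(\cdot,TW)\ge\hat L(\cdot,TW)$ by (3). So (4) and (7) give

$$\varphi(Y')\ge(1-\alpha)(\varphi(Y)+h)+\alpha\hat f(u)-\alpha\langle W,T\hat S(u)\rangle .$$

By (6), (9) and $W\preceq MI$,

$$\alpha\langle W,T\hat S(u)\rangle\le\alpha\mu(4r-2v)+(1-\alpha)M\delta .$$

Combining the two inequalities gives (10). ∎

**Lemma 4** *For every $p\in\mathbb R^n$ we have $H(x-z)\le\Gamma$ and*

$$\hat L(p,Y)\ge\varphi(Y)-H(p-z)-2\Gamma .$$

**Proof:** By (4), $H(x-z)=\Gamma-\langle Y,S(x)\rangle\le\Gamma$. Hence also $H(y-z)\le\Gamma$. By (3) and (4),

$$\hat L(p,Y)=\varphi(Y)+H(p-z)-H(p-y),$$

and $H(p-y)\le2H(p-z)+2H(y-z)$. ∎

The next lemma is the main step. The multiplier may grow by a factor of order $r^{1/3}$ in one iteration, and this would magnify the linearization error. But where the multiplier grows, the required slack $\mu Y'^{-1}$ shrinks, and the difference absorbs the error.

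**Lemma 5** *After a serious step, $\delta(x',Y',\mu)\le8\alpha^2h$.*

**Proof:** Put $E=\alpha^2TQ(u-z)$. Then $E\succeq0$ and

$$\operatorname{tr}E=\alpha^2\langle Y,Q(u-z)\rangle\le\alpha^2h\le\mu/100.$$

We have $x'-y=\alpha(u-z)$, $\hat S(x)\succeq S(x)$ and $TS(x)\succeq\mu I-D$. Thus (3) and (6) give

$$TS(x')\succeq(1-\alpha)(\mu I-D)+\alpha T\hat S(u)-E\succeq\mu\sum_i(1-\alpha+\alpha g_i)C_i-E. \tag{39}$$

Write $Y'=TB$, where $B=(1-\alpha)I+\alpha W$ has eigenvalues $b_i=1-\alpha+\alpha w_i$. We compare $1-\alpha+\alpha g_i$ with $1/b_i$ in two cases.

Suppose $b_i\le4$. Then $w_i\le4/\alpha\le M/5$, so $g_iw_i\ge1$. By the Cauchy–Schwarz inequality,

$$(1-\alpha+\alpha g_i)\,b_i\ge(1-\alpha+\alpha\sqrt{g_iw_i})^2\ge1 .$$

Suppose $b_i>4$. In a serious step $\alpha v\le M/10$, so (9) gives

$$1-\alpha+\alpha g_i-\frac1{b_i}\ \ge\ \frac34-\alpha-\frac{4\alpha}M-\frac25\ >\ \frac1{50}.$$

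Let $C$ be the sum of the $C_i$ with $b_i>4$. Inserting the two cases in the lower bound for $TS(x')$ yields

$$TS(x')\succeq\mu B^{-1}+\frac{\mu}{50}C-E .$$

By Lemma 1(b), $E\preceq(\mu/50)C+D'$, where $D'=2P(I-C)E\succeq0$. Therefore

$$S(x')+T^{-1}D'\succeq\mu T^{-1}B^{-1}=\mu Y'^{-1}.$$

Since $P(I-C)B\preceq4I$, Lemma 2(a) gives

$$\delta(x',Y',\mu)\le\langle B,D'\rangle=2\langle P(I-C)B,E\rangle\le8\operatorname{tr}E\le 8\alpha^2h .\qquad∎$$

**Lemma 6** *After either kind of step, $(x',Y',\mu')\in\mathcal N$.*

**Proof:** Clearly $Y'\succ0$. Use primes for the values of $\Gamma,\delta,\Psi$ at the new iterate.

*Serious step.* The deficit is monotone in $\mu$, so Lemma 5 gives $\delta'\le8\alpha^2h\le0.08\mu\le\mu'/12$. It also gives $M\delta'\le0.8h$. By (3),

$$f(x')\le(1-\alpha)f(x)+\alpha\hat f(u)+\alpha^2h .$$

Since $\alpha^2+0.8\le1-\alpha$, inequality (10) yields

$$\Psi'\le(1-\alpha)\Psi+4\alpha r\mu\le8r\mu(1-\alpha/2)=8r\mu'.$$

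*Null step.* Since $Y'\succeq(1-\alpha)Y$, Lemma 2(b) gives $\delta'\le(1-\alpha)\delta\le\mu'/12$. By (6) and (9),

$$\alpha\langle Y,\hat S(u)\rangle=\alpha\mu\operatorname{tr}G(u)+(1-\alpha)\delta\ge-\alpha\mu(r+v).$$

Now $\hat f(u)=\hat L(u,Y)+\langle Y,\hat S(u)\rangle$, so Lemma 4 gives

$$\alpha\big(f(x)-\hat f(u)\big)\le3\alpha\Gamma+\alpha h+\alpha\mu(r+v).$$

Add this to (10) and use $\Gamma\le8r\mu$:

$$\Gamma'\le(1-\alpha)\Psi+29\alpha r\mu-(1-2\alpha)(h+\alpha\mu v).$$

In a null step the subtracted term is at least $0.099M\mu$. By (5), $29\alpha r\le0.01M$. Also $M\delta'\le M\mu/12<0.084M\mu$. Hence $\Psi'\le(1-\alpha)\Psi\le8r\mu'$. ∎

### 3.2 Solving the subproblem

**Lemma 7** *An admissible pair exists. It can be found by solving $\dim\mathcal J+1$ linear systems with the matrix of $H$, and then taking $O(\sqrt r\log2r)$ Newton steps in at most $\dim\mathcal J$ variables. If $H$ is singular, a basis of its kernel is also used.*

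**Proof:** Define

$$\ell(u,W)=\frac{1-\alpha}{\alpha\mu}H(u-z)+\frac{\hat f(u)}\mu-\langle W,G(u)\rangle,\qquad\Theta(W)=-\inf_u\ell(u,W).$$

By (6),

$$\alpha\mu\,\ell(u,W)=(1-\alpha)H(u-z)+\alpha\hat L(u,TW)+(1-\alpha)\langle W,D\rangle, \tag{11}$$

so (7) says that $u$ minimizes $\ell(\cdot,W)$.

Let $\mathcal U\subseteq\mathcal J$ be the image of $\ker H$ under the linear part of $G$. By (4), $\ell(\cdot,I)$ is constant along $\ker H$. Hence $\Theta$ is finite exactly on $I+\mathcal U^\perp$, and there it is a convex quadratic function. Its gradient is $G(u)$ modulo $\mathcal U$, where $u$ is any minimizer of $\ell(\cdot,W)$. The coefficients of $\Theta$, and a minimizer as an affine function of $W$, come from one linear system for $\hat f$ and one for each coordinate of $G$. From now on derivatives are taken within $I+\mathcal U^\perp$.

We first bound the gradient at $I$. Let $0\preceq W\preceq MI$. Taking $u=x$ in (11) and using Lemma 4 gives $-\alpha\mu\Theta(W)\le\Psi+\alpha f(x)$. Lemma 4 also gives $-\alpha\mu\Theta(I)\ge\alpha\varphi(Y)-2\alpha\Gamma$. Therefore

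$$\Theta(I)-\Theta(W)\le\frac{\Psi+3\alpha\Gamma}{\alpha\mu}\le\frac{9r}\alpha. \tag{12}$$

On $\mathcal U^\perp$ define a norm by $|X|^2=\langle X,X\rangle+\nabla^2\Theta[X,X]$. If $|X|\le1$, then (12) applies to $W=I\pm X$. So $\nabla\Theta(I)$ has dual norm at most $9r/\alpha+1$. Let

$$\Phi(W)=-\ln\det W-\ln\det(MI-W),\qquad R=\nabla\Theta(I)+3\nabla\Phi(I).$$

The function $\Phi$ is a barrier with parameter $2r$. The dual norm of $R$ is at most $\varrho=9r/\alpha+1+3\sqrt r$.

Next we follow two paths. Let $\Theta_1$ be any convex quadratic function, and suppose the Newton decrement of $\Theta_1/\kappa+\Phi$ at a point is at most $1/9$. Replace $\kappa$ by $\kappa/\theta$, where $|\theta-1|\le1/(20\sqrt r)$. The decrement is then at most $1.05/9+\sqrt2/20<1/4$, and one Newton step brings it back to at most $1/9$ [NN94, Nes04].

The point $I$ minimizes $(\Theta-\langle R,\cdot\rangle)/\kappa+\Phi$ for $\kappa=3$. Follow this path up to $\kappa=\max(M^2,64\varrho^2)$. There the Hessian is at least $|\cdot|^2/\kappa$, because $\nabla^2\Phi[X,X]\ge\langle X,X\rangle/M^2$. Deleting the term in $R$ therefore changes the decrement by at most $\varrho/\sqrt\kappa\le1/8$. Take one Newton step, and follow the path of $\Theta/\kappa+\Phi$ back down to $\kappa=3$. Since $M$ and $\varrho$ are polynomial in $r$, all this takes $O(\sqrt r\log2r)$ steps.

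Finally, take one more Newton step $\Delta$, from $W_0$ to $W=W_0+\Delta$, and put

$$Z=\nabla\Phi(W)-\nabla\Phi(W_0)-\nabla^2\Phi(W_0)\Delta,$$

with these derivatives taken in all of $\mathcal J$. Since $\Theta$ is quadratic, the Newton equation says that $G(u)+3\nabla\Phi(W)-3Z\in\mathcal U$ for a minimizer $u$ of $\ell(\cdot,W)$. After shifting $u$ by an element of $\ker H$, we have

$$G(u)=3W^{-1}-3(MI-W)^{-1}+3Z .$$

The local $\Phi$-norm $t$ of $\Delta$ is at most $1/4$. By self-concordance, $3Z$ has dual local norm at most $3t^2/(1-t)^2<1$ at $W$. Thus

$$3Z=P(W^{-1})X+P((MI-W)^{-1})X$$

for some $X$ in the unit Dikin ellipsoid of $\Phi$ at $W$. Such an $X$ satisfies $\pm X\preceq W$ and $\pm X\preceq MI-W$. Hence $\pm3Z\preceq W^{-1}+(MI-W)^{-1}$, which gives (8). ∎

**Theorem 1** *Let $\mathcal K$ be any symmetric cone of rank $r$, let $f$ and $S$ satisfy (3), and let $(x_0,Y_0,\mu_0)\in\mathcal N$. The algorithm is well defined, and all its iterates satisfy $S(x)\succ0$ and $Y\succ0$. For $0<\varepsilon<1$, after*

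$$\big\lceil400\,r^{1/3}\ln(8/\varepsilon)\big\rceil$$

*iterations the duality gap is at most $\varepsilon r\mu_0$. An iteration solves $\dim\mathcal J+2$ linear systems, all with the matrix of $H_Y$.*

**Proof:** One system gives $z$, and Lemma 7 gives an admissible pair. By Lemma 6 the iterates remain in $\mathcal N$. After $j$ iterations,

$$\Gamma\le8r\mu\le8r\mu_0(1-\alpha/2)^j .\qquad∎$$

## 4 Application to symmetric cones

### 4.1 Scalar and matrix quadratic constraints

For QCQP take $\mathcal J=\mathbb R^r$ and $S(x)=-(f_1(x),\dots,f_r(x))$, where the $f_i$ are convex quadratic functions. With dense data, an iteration needs

- $O(rn^2)$ operations to form $H_Y$ and the gradients;
- $O(n^3+rn^2+r^2n)$ operations to factor $H_Y$ and form $\Theta$;
- $O(r^{3.5}\log2r)$ operations for the Newton steps of Lemma 7.

When $n^3\ge r^{3.5}\log2r$, the total is $O(n^3+rn^2)$. This is the cost of forming and solving one dense Newton system for the logarithmic barrier. For all $n$ and $r$, an iteration makes $O(1)$ passes over the data.

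We give three examples. In the first two a starting point is explicit.

1. *Minimax problems.* To minimize $\max_if_i(x)$, minimize $\tau$ subject to $f_i(x)\le\tau$. Suppose the average $\bar f$ of the $f_i$ has a minimizer $x_0$, and put $\Delta=\max_if_i(x_0)-\bar f(x_0)$. If $\Delta=0$ then $x_0$ is optimal. Otherwise take $\tau_0=\max_if_i(x_0)+\Delta$, $Y_0=I/r$ and $\mu_0=\Delta/r$. Then $\delta=0$ and $\Gamma=2r\mu_0$. So error $\varepsilon\Delta$ is reached in $O(r^{1/3}\log(2/\varepsilon))$ iterations.

2. *Sums of norms.* The dual of $\min_x\sum_{i=1}^r\|B_ix-b_i\|$ is the QCQP $\min\{-\sum b_i^Tp_i:\|p_i\|^2\le1\}$ on the subspace $\sum B_i^Tp_i=0$. For this QCQP,
$$-\varphi(Y)=\min_x\sum_i\Big(Y_i+\frac{\|B_ix-b_i\|^2}{4Y_i}\Big),$$
and the minimizing $x$ has sum of norms at most $-\varphi(Y)$. Let $\rho^2=\min_x\sum\|B_ix-b_i\|^2$, and suppose $\rho>0$. Start from $p=0$ and $Y_0=\mu_0I$ with $\mu_0=\rho/(2\sqrt r)$. Then $\delta=0$ and $\Gamma=2r\mu_0$. Since $\rho$ is at most the optimal value, relative error $\varepsilon$ is reached in $O(r^{1/3}\log(2r/\varepsilon))$ iterations.

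3. *Matrix inequalities.* Let $A(x)$ and $B(x)$ be affine in $x$, with real, complex or quaternion entries. Let $A(x)$ be hermitian of order $r$, and let $B(x)$ have $r$ columns. Then $S(x)=A(x)-B(x)^*B(x)$ satisfies (3). Theorem 1 applies with rank $r$, whatever the number of rows of $B$, and the subproblem has $O(r^2)$ variables.

### 4.2 Chains of ellipsoids

We turn to the lower bound. It holds already for maximizing a linear function over $r$ concentric ellipsoids:

$$\max\{c^Tx:\ x^TA_ix\le1,\ i=1,\dots,r\},\qquad A_i\succeq0,\quad\sum_iA_i\succ0. \tag{13}$$

**Definition 1** *An algorithm of width $k$ knows $c$ and learns about the $A_i$ in rounds. In a round it chooses weights $\lambda_1,\dots,\lambda_r>0$ and vectors $p_1,\dots,p_k\in\mathbb R^n$. For all $i$ and $j$ it receives*

$$d_j=\Big(\sum_l\lambda_lA_l\Big)^{-1}p_j,\qquad A_ip_j,\qquad A_id_j .$$

*Its computation between rounds is unrestricted.*

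An iteration of our algorithm takes two rounds of width $r+1$. The first gives $z$ and the gradients at $y$, and the second gives $\Theta$. The same is true of a Newton step for the logarithmic barrier, by the Sherman–Morrison–Woodbury formula.

Let $r\ge1024$, and put

$$\beta=2/r,\qquad\omega=\beta^{1/3}\le1/8 .$$

A *chain* of length $m\le r/2$ consists of

- orthonormal vectors $e_0=c,e_1,\dots,e_m$;
- distinct indices $i_1,\dots,i_m$;
- numbers $\gamma_1,\dots,\gamma_m\in[0,1/2]$;
- a *terminal weight* $a\in[0,\omega^2]$.

Let $U_t=\{1,\dots,r\}\setminus\{i_1,\dots,i_t\}$. Write $\xi_t=e_t^Tx$, and let $x_\perp$ be the component of $x$ orthogonal to all the $e_t$. The chain defines the forms

$$\begin{aligned}x^TA_ix={}&\omega^2\xi_0^2+\|x_\perp\|^2+\sum_{t:\,i=i_t}(1-\gamma_t)^2(\xi_{t-1}-\xi_t)^2\\&+\sum_{t:\,i\in U_t}\beta\big(\gamma_t\xi_{t-1}+(1-\gamma_t)\xi_t\big)^2+\mathbf 1_{[i\in U_m]}\,a\,\xi_m^2,\end{aligned} \tag{14}$$

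where $t$ ranges over $1,\dots,m$. Their sum is positive definite.

All these instances share a starting point. Write (13) in the form (1) with $f=-c^Tx$, and take

$$x_0=0,\qquad\mu_0=\frac1{2r\omega},\qquad Y_0=\mu_0I. \tag{15}$$

Then $\delta=0$, and $L(x,Y_0)\ge-\xi_0+r\mu_0(\omega^2\xi_0^2-1)\ge-1/\omega$. Hence $\Gamma\le2r\mu_0$, and (15) lies in $\mathcal N$.

**Lemma 8** *Let $n\ge(k+1)r$ and $m\le r/2$. For every deterministic algorithm of width $k$ there is a chain of length $m$ on which the answers in the first $m$ rounds do not depend on the terminal weight.*

**Proof:** We build the chain as the algorithm runs. Suppose it submits $\lambda$ and $p_1,\dots,p_k$ in round $t$. Choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to all vectors submitted so far. This is possible since $n>(k+1)m$. Let $i_t$ be an index in $U_{t-1}$ with the least weight, and define $\gamma_t$ by

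$$\frac{\gamma_t}{1-\gamma_t}=\frac{\lambda_{i_t}}{\beta\sum_{i\in U_t}\lambda_i}. \tag{16}$$

As $|U_t|\ge r/2$, the right side is at most $1$. So $\gamma_t\le1/2$.

Consider any completion of the chain by these rules, with any terminal weight. Let $\mathcal V_t=\{e_t,\dots,e_m\}^\perp$. The vectors submitted in round $t$ lie in $\mathcal V_t$. For $p\in\mathcal V_t$, the terms of (14) with index greater than $t$ contribute nothing to $A_ip$, and neither does the terminal term. Moreover $p_\perp=p-\sum_{s<t}(e_s^Tp)e_s$. Hence $A_ip$ is determined by the choices made up to round $t$.

Let $A=\sum_i\lambda_iA_i$. In the coordinates $\xi_0,\dots,\xi_m$ this matrix is tridiagonal, and by (16),

$$e_{t-1}^TAe_t=-\lambda_{i_t}(1-\gamma_t)^2+\beta\gamma_t(1-\gamma_t)\sum_{i\in U_t}\lambda_i=0 .$$

So $\mathcal V_t$ is invariant under $A$, and $d_j\in\mathcal V_t$. On the span of $e_0,\dots,e_{t-1}$, the matrix $A$ is determined by the choices made so far. On the rest of $\mathcal V_t$ it is $\sum_i\lambda_i$ times the identity. Thus $d_j$, and with it $A_id_j$, is determined as well. The answers in round $t$ can therefore be given before the chain is completed, and they do not involve $a$. ∎

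It remains to show that the optimal value depends noticeably on $a$.

**Lemma 9** *For every chain of length $m$, the optimal values of (13) with terminal weights $0$ and $\omega^2$ differ by more than $e^{-9\omega m}/(6\omega)$.*

**Proof:** Eliminate $\xi_m,\dots,\xi_1$ in turn from $\max_ix^TA_ix$. The sets $U_t$ are nested and the forms are homogeneous. So the minimum for given $\xi_0$ is $(\omega^2+a_0)\xi_0^2$, where $a_m=a$, $a_{t-1}=F_t(a_t)$, and

$$F_t(s)=\min_\xi\max\big\{(1-\gamma_t)^2(1-\xi)^2,\ \beta(\gamma_t+(1-\gamma_t)\xi)^2+s\xi^2\big\}.$$

The optimal value of (13) is $(\omega^2+a_0)^{-1/2}$.

Fix $t$. Put $b=1/(1-\gamma_t)\in[1,2]$ and substitute $\xi=1-b\sigma$. Then

$$F_t(s)=\min_\sigma\max\big\{\sigma^2,\ \beta(1-\sigma)^2+s(1-b\sigma)^2\big\}.$$

Let $0\le s\le\omega^2$. The second expression is positive at $\sigma=0$ and decreasing for $\sigma\le1/2$. At $\sigma=\omega$ it is at most $\omega^2(1+\omega)(1-\omega)^2\le\omega^2$. Hence $F_t(s)=\sigma^2\le\omega^2$, where $\sigma$ is the unique solution in $(0,\omega]$ of

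$$\sigma^2=\beta(1-\sigma)^2+s(1-b\sigma)^2. \tag{17}$$

In particular $\beta+s\le\sigma^2/(1-2\omega)^2\le2\sigma^2$.

Let $s<s'\le\omega^2$, with solutions $\sigma<\sigma'$. Subtracting the two equations (17) gives

$$\sigma'^2-\sigma^2\ge(1-2\omega)^2(s'-s)-(2\beta+4s)(\sigma'-\sigma).$$

Furthermore,

$$(2\beta+4s)(\sigma'-\sigma)\le8\sigma^2(\sigma'-\sigma)\le4\omega(\sigma'^2-\sigma^2).$$

Since $\omega\le1/8$, it follows that

$$F_t(s')-F_t(s)\ge\frac{(1-2\omega)^2}{1+4\omega}(s'-s)\ge e^{-9\omega}(s'-s).$$

So the two terminal weights give values of $a_0$ in $[0,\omega^2]$ that differ by at least $\omega^2e^{-9\omega m}$. On this interval, the derivative of $(\omega^2+a_0)^{-1/2}$ has absolute value at least $1/(4\sqrt2\,\omega^3)$. The claim follows because $4\sqrt2<6$. ∎

### 4.3 Iteration complexity for QCQP

**Theorem 2** *Let $r\ge1024$, $k\ge1$, $n\ge(k+1)r$ and $0<\varepsilon<1/6$. Suppose a deterministic algorithm of width $k$ computes the optimal value to within $\varepsilon r\mu_0$ on every instance (13) for which the starting point (15) lies in $\mathcal N$. Then on some such instance it uses at least*

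$$\min\Big\{\frac r2,\ \frac{r^{1/3}}{12}\ln\frac1{6\varepsilon}\Big\}$$

*rounds.*

**Proof:** Suppose it always stops within $m\le r/2$ rounds. Take the chain of Lemma 8. The algorithm gives the same output for the terminal weights $0$ and $\omega^2$. The two optimal values therefore differ by at most $2\varepsilon r\mu_0=\varepsilon/\omega$. By Lemma 9, $e^{-9\omega m}<6\varepsilon$. Since $9\omega<12r^{-1/3}$, the bound follows. ∎

Let $r\ge1024$, $k\ge r+1$, $n\ge(k+1)r$ and $\exp(-r^{2/3})\le\varepsilon\le1/12$. Theorems 1 and 2 together show that the deterministic complexity of QCQP in this model is

$$\Theta\big(r^{1/3}\log(1/\varepsilon)\big)$$

rounds. In particular, using more than $r+1$ right-hand sides does not improve the dimension-free bound.

The lower bound carries over to every symmetric cone of rank $r$. Take a Jordan frame $C_1,\dots,C_r$ and put $S(x)=\sum_i(1-x^TA_ix)C_i$. For every $Y\succ0$, the matrix of $H_Y$ is $\sum_i\langle Y,C_i\rangle A_i$, so the linear systems are again those of Definition 1.

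## 5 Conclusion

When one factorization may serve many right-hand sides, the dimension-free iteration count for convex quadratic constraints is governed by the cube root of the rank. The upper bound holds over every symmetric cone. The lower bound holds for deterministic algorithms in the model of Definition 1.

Three questions remain. The first is whether the bound extends to all cone LPs over products of $r$ quadratic cones of large dimension. Our proof uses the fact that the Lagrangian is exactly quadratic, and this fails for the constraint $\|Bx-b\|\le a^Tx+a_0$. The second is whether Theorem 2 holds for randomized algorithms, since our chain depends on the weights that the algorithm chooses. The third concerns implementation. We have not optimized the constants in (5) or studied the effect of rounding errors.
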